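# Capacity of the Noisy Binary Two-Hop Channel with a Finite-Battery Relay in the Limit of Large Energy Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay with a battery of $U$ units is powered by the binary signal that it forwards, and it spends $m$ units on each symbol "1". We ask how the capacity behaves as the energy loss $m$ grows. Both hops are fixed and have positive capacity, and the second hop has no zero transition probability. We write the capacity as $\mu D/(m+S)$, where $\mu$ is the largest mean harvest per slot and $D$ is the capacity per unit cost of the second hop. With a noiseless first hop and deterministic energy loss, we determine $S$ up to constant factors, uniformly in $U\ge m$. For $U=m$, its order is $\ln m\,\ln\ln m$. When first-hop noise or random energy loss makes the harvest from a "1" random, and the relay observes its harvest, we determine the order of $S$ for all $U\ge m$ and its exact asymptotics for $U-m=o(m)$. For $U=m$, this gives $S\sim\sqrt{\nu m\ln m}$, where $\nu$ is the variance-to-mean ratio of the harvest.

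## I. Introduction

A radio signal can deliver information and energy together [2], so a relay can run on the signal that it is asked to forward. Such energy transfer is inefficient, and the relay may need many received pulses to pay for one of its own. The case of large energy loss is therefore of particular interest.

Fouladgar and Simeone [3] characterized the capacity of a two-hop channel whose relay has unlimited energy storage. Finite storage creates memory. For point-to-point channels, it has been studied through timing channels [4] and through bounded-gap approximations [5].

Abdollahi Bafghi, Mirmohseni and Aref [1] considered a binary two-hop channel in which the relay has battery size $U$ and pays $m$ units per transmitted "1". They derived achievable rates and left upper bounds open. They also plotted their rates against $m$ and $U$, and the plots suggest that noise does more harm in the first hop than in the second. This raises a question about the capacity itself. How does it depend on $m$ and $U$ when $m$ is large, and what does first-hop noise cost beyond the drop in mean harvested energy?

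The theory of capacity per unit cost [6] suggests the leading term. A pulse carries at most $D$ nats, and the relay can afford $\mu/m$ pulses per slot. To carry almost $D$ nats, however, a pulse must be hard to locate without the message and easy to locate with it. A small battery obstructs the first requirement, because an efficient pulse train is nearly periodic. A random harvest obstructs the second, because the energy may not be ready on time. We measure both effects by the *excess energy per pulse* $S$, defined by $C=\mu D/(m+S)$. With $r=U-m$, and with a second hop that has no zero transition probability, our results for large $m$ are as follows.

- For a noiseless first hop and deterministic energy loss, $S\asymp L\ln L$ for all $r\ge0$, where $L=\ln(16+m/(r+1))$.
- For a random harvest observed by the relay, $S\asymp1+Q\ln^+Q$ for all $r\ge 0$, where $Q=m/(r+\sqrt{m\ln m})$. When $r=o(m)$, we determine $S$ up to a factor $1+o(1)$.
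- At $U=m$, the rate in [1] for a noiseless first hop has excess of order at least $\sqrt m$. The rate in [1] for two noisy hops becomes negative if the first hop has no zero transition probability.

Section II gives the model. Section III treats noise in the second hop only. Section IV treats noise in both hops and random energy loss. Section V compares the results with the known rates, and Section VI concludes. The lemmas are proved in the appendices.

**Notation:** Rates are in nats, $[a:b]=\{a,\dots,b\}$, and $\ln^+x=\max\{\ln x,0\}$. Relative entropy is written $\mathrm{KL}$. Unnamed positive constants $c$, and the constants implied by $O(\cdot)$ and $\asymp$, do not depend on $m$ or $U$. For a function $f$ and a set $A$, we put $f(A)=\sum_{i\in A}f(i)$.

## II. System Model

We use the two-hop relay channel with a finite battery (THRC-FB) of [1]. The hops $X_1\to Y_2$ and $X_2\to Y_3$ are independent binary memoryless channels.

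For the first hop, let $p_x=\mathbb P(Y_2=1\mid X_1=x)$, with $p_1>p_0$. For the second hop, let $W_x$ be the output law under input $x$, with $W_0(0)=q_1$ and $W_1(1)=q_2$. Throughout the paper we assume
$$0<q_1,q_2<1,\qquad \Delta:=q_1+q_2-1\ne0. \tag{1}$$
We put $D=\mathrm{KL}(W_1\|W_0)$ and $\chi^2=\Delta^2/(q_1(1-q_1))$.

In slot $i$ the relay harvests $E_i=B_iY_{2,i}$ units. The $B_i$ are i.i.d. on $[0:b]$ and independent of the channel noise. Their law has positive mean and does not depend on $m$. *Deterministic energy loss* is the case $B_i\equiv1$. The battery starts empty and evolves as
$$U_{i+1}=\min\{U_i+E_i-mX_{2,i},\,U\}. \tag{2}$$
A *pulse*, meaning $X_{2,i}=1$, is allowed only if $U_i\ge m$. We call $r=U-m\ge0$ the *reserve*.

The transmitter maps its message to $x_1^n$. The relay chooses $X_{2,i}$ as a function of $(Y_2^{i-1},E^{i-1})$. Observing $E^{i-1}$ is an assumption only under random energy loss, since otherwise $E=Y_2$. The receiver sees $Y_3^n$ alone. Let $C$ be the supremum of the rates achievable with vanishing average error probability, and define
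$$\mu=\mathbb E[E\mid X_1=1],\qquad \sigma^2=\operatorname{Var}(E\mid X_1=1),\qquad C=\frac{\mu D}{m+S}.$$

Suppose that there are pulses at times $t<t'$, and that $[t,t')$ contains $k$ pulses. Then (2) gives
$$\sum_{i=t}^{t'-1}E_i\ \ge\ km-r. \tag{3}$$
Conversely, if the battery is full at time $t_*$, then
$$U_{t'}=U+\min_{t_*\le t\le t'}\sum_{i=t}^{t'-1}(E_i-mX_{2,i}).$$
Hence, from a full battery, a pulse train is feasible whenever (3) holds for all pairs of its pulses.

We need the following standard facts. Let $g(\pi)=\mathrm{KL}(\pi W_1+(1-\pi)W_0\,\|\,W_0)$.

**Lemma 1.**

(a) Let $X_2^n$ be a random input with $K$ pulses and output law $P_Y$. Let $O$ count the slots in which $X_2^n$ and an independent copy both have a pulse. Then
$$I(X_2^n;Y_3^n)=D\,\mathbb EK-\mathrm{KL}(P_Y\|W_0^n),\qquad \mathrm{KL}(P_Y\|W_0^n)\le\ln\mathbb E(1+\chi^2)^{O}.$$

(b) The function $g$ is convex, $g'(1)<\infty$, and $2\Delta^2\pi^2\le g(\pi)\le\pi D-2\Delta^2\pi(1-\pi)$.

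(c) $S$ is nonincreasing in $U$. For all large $m$ and all $U$, $S\ge2\Delta^2\mu/D$.

*Proof:* See Appendix A. ∎

## III. Two-Hop Relay Channel with Large Energy Loss: Noisy Second Hop

In this section $Y_2=X_1$ and $B_i\equiv1$, so $\mu=1$. If the pulse times are $t_1<t_2<\cdots$, then (3) gives
$$t_{i+k}-t_i\ge km-r. \tag{4}$$
For $r=0$, this says that the offsets $t_i-im$ can only increase, and every increase wastes energy. The problem is to make a slowly increasing sequence hard to see through the noise.

### A. Related work

For $r=0$, (4) is the $(m-1,\infty)$ run-length constraint. Noisy channels under such constraints have been studied through low-noise expansions [7] and dual bounds [8]. Here the noise is fixed and the run length grows.

The closest methods come from the detection of a lattice path in Gaussian noise. Arias-Castro, Candès, Helgason and Zeitouni [9] hide a path by a second-moment argument, using the multiscale unpredictable paths of [10], [11]. Chatterjee and Zeitouni [12] detect a path with an unknown starting point by polynomial statistics, related to those used for directed polymers [13]. We borrow both approaches. The bounds in [9], [12] leave a logarithmic gap, so we prove the estimates that we need directly. We also use the idea, familiar from the affine approximation of Lipschitz functions [14], that a function is nearly affine where its slope is extremal.

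### B. Main result

**Theorem 1.** Assume (1), a noiseless first hop and deterministic energy loss. For all sufficiently large $m$ and all $U\ge m$,
$$S\asymp L\ln L,\qquad L=\ln\Big(16+\frac{m}{U-m+1}\Big).$$
In particular, for $U=m$,
$$C=\frac Dm-\Theta\Big(\frac{\ln m\,\ln\ln m}{m^2}\Big).$$

*Proof:* Put $\rho=r+1$ and $M=m/\rho$. It suffices to treat $M\ge M_0$ for a large constant $M_0$. Indeed, if $M<M_0$, Lemma 1(c) bounds $S$ below by a constant. It also bounds $S$ above by its value for a smaller battery with $M\in[M_0,2M_0]$.

The code is built from the following random sequence.

**Lemma 2.** For each $z>0$ there is a constant $c_1$ with the following property. For every $n=2^J$ with $J\ge2$, there are random integers $0\le P_1\le\dots\le P_n\le c_1nJ\ln J-1$ such that, for an independent copy $P'$,
$$\mathbb E\,(1+z)^{|\{i:\,P_i=P_i'\}|}\le2 .$$

*Proof:* See Appendix B. ∎

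*Codebook generation:* Take $z=e^{\chi^2}-1$, and take the largest $n=2^J$ with $c_1nJ\ln J\le M$. Then $n\asymp M/(L\ln L)$. Fix an integer $d>D/\ln2$.

A *frame* consists of $m$ energy slots followed by $d$ data slots. A *super-symbol* consists of two silent frames followed by $n$ groups of $\rho$ frames. Each frame of group $i$ has one pulse. Its offset within the frame is $\rho P_i+V$, where $V$ is uniform on $[0:r]$ and is drawn afresh for each frame. All offsets lie in $[0:m-1]$. The relay's codewords consist of independent super-symbols with this law.

*Encoding:* We use block Markov decode-and-forward [15].

**Transmitter:** It sends "1" in every energy slot, and it sends the bits of the current message in the data slots.

**Relay:** It sends the codeword of the previous message. The two silent frames fill the battery, since $U\le2m$. Between two pulses that are $k$ frames apart, with offsets $o$ and $o'$, the relay harvests at least $km+o'-o\ge km-r$ units. So (3) holds, and the codeword is feasible.

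*Decoding:* The relay reads the data slots, which carry more than $D$ nats per frame. The receiver decodes the relay's codeword over the memoryless super-symbol channel.

*Analysis of the probability of error:* By the channel coding theorem, the error probability vanishes at every rate below the mutual information of that channel. Consider two independent super-symbols, and condition on $P$ and $P'$. A group with $P_i\ne P_i'$ has no common pulse. A group with $P_i=P_i'$ contributes the factor $(1+\chi^2/\rho)^\rho\le1+z$ to $\mathbb E(1+\chi^2)^O$. Lemmas 1(a) and 2 therefore give
$$C\ge\frac{n\rho D-\ln2}{(n\rho+2)(m+d)}.$$
Hence $S\le d+O(m/(n\rho))=O(L\ln L)$.

*Converse:* For a constant $\epsilon>0$, put
$$J=2\big\lfloor\tfrac18\log_2M\big\rfloor,\qquad n_0=\rho2^J,\qquad N=4n_0m,\qquad s=\tfrac{\epsilon}{4}J\ln J. \tag{5}$$
A *run* is a set of $n_0+1$ consecutive pulses satisfying (4). It is *tight* if its first and last pulses are at most $n_0(m+s)$ slots apart. The next lemma shows that every tight run leaves a trace in the output.

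**Lemma 3.** There is an $\epsilon>0$ such that the following holds for all large $M$. There is a set $\mathcal A\subset\{0,1\}^N$ with $W_0^N(\mathcal A)\le1/M$ such that $\mathbb P(Y_3^N\in\mathcal A\mid x_2^N)\ge M^{-1/4}$ for every input $x_2^N$ containing a tight run.

*Proof:* See Appendix C. ∎

Consider any code, and now let $n$ denote its block length. By padding with silent slots, we may assume that $N$ divides $n$. Split the relay's $K$ pulses into successive runs that share their endpoints, leaving at most $n_0$ pulses over. Suppose that there are $R$ runs, of which $R_1$ are tight.

Every run has length at least $n_0m-r$, and $r\le n_0s$. Thus $n\ge Rn_0(m+s)-2R_1n_0s$. Since $n_0/m\le M^{-3/4}$, we obtain
$$K\le\frac{n}{m+s}+2sM^{-3/4}R_1+n_0. \tag{6}$$

Cover the block by windows of length $N$ with starting points $N/2$ apart. Every tight run lies in some window, and a window contains at most 8 runs. The even windows are disjoint, and so are the odd ones.

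For each of these two families, let $F$ count the windows whose output lies in $\mathcal A$, and apply the variational inequality $\mathrm{KL}(P_Y\|W_0^n)\ge\mathbb EF-\ln\mathbb E_{W_0^n}e^F$. Each window contributes at most $\ln(1+(e-1)/M)\le2/M$ to the logarithm. Averaging the two bounds gives
$$\mathrm{KL}(P_Y\|W_0^n)\ge\frac{M^{-1/4}}{16}\,\mathbb ER_1-\frac{2n}{NM}. \tag{7}$$

Insert (6) and (7) in Lemma 1(a). For large $M$, the coefficient of $\mathbb ER_1$ is negative. Also $NM\ge4m^2$. Fano's inequality now yields
$$C\le\frac{D}{m+s}+\frac1{2m^2}\le\frac{D}{m+s/2},$$
where the last step holds because $s\le m$ and $s\to\infty$ with $M$. Thus $S\ge s/2\asymp L\ln L$. ∎

*Remark:* The converse uses only (4). So the formula for $U=m$ also holds for the $(m-1,\infty)$ run-length constrained capacity of any binary channel satisfying (1).

## IV. Two-Hop Relay Channel with Large Energy Loss: Noise in Both Hops and Random Energy Loss

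We now assume $\sigma>0$. This holds if $p_1<1$ or if $B_i$ is not constant. The relay can no longer be sure of keeping to a schedule. It must either leave a safety margin or deviate from its schedule in a way that the message does not predict.

Spending slightly less than the mean harvest, so that outages become rare, is a familiar device in power control; see [16]. Here we find the margin that is optimal for communication, and we show that no adaptive relay strategy does asymptotically better.

### A. Main result

Put $\nu=\sigma^2/\mu$, and define
$$w=r+\sqrt{m\ln m},\qquad Q=\frac mw,\qquad s^*=\max_{k\in\{1,2,\dots\}}\frac{\sqrt{2\nu km\ln Q}-r}{k},$$
where $s^*$ is defined for $Q>1$.

**Theorem 2.** Assume (1) and $\sigma>0$ in the model of Section II. If $m\to\infty$ and $r=o(m)$, then
$$S=(1+o(1))\,s^*. \tag{8}$$
In particular,
$$S\sim\sqrt{\nu m\ln m}\ \ \text{ if } r=o(\sqrt{m\ln m}),\qquad S\sim\frac{\nu m}{2r}\ln\frac mr\ \ \text{ if }\sqrt{m\ln m}\ll r\ll m .$$
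Moreover, $S\asymp1+Q\ln^+Q$ for all sufficiently large $m$ and all $U\ge m$.

*Remark:* Under deterministic energy loss, $\mu=p_1$ and $\nu=1-p_1$. The integer $k$ is the number of pulses over which a shortage of energy builds up. If $r=\xi\sqrt{\nu m\ln m}$ with $\xi$ fixed, then $S/\sqrt{\nu m\ln m}\to\max_k(\sqrt k-\xi)/k$. This limit is piecewise linear in $\xi$, with infinitely many corners, the first at $\xi=2-\sqrt2$.

*Proof:* The hypothesis of (8) is equivalent to $Q\to\infty$, and all limits below are taken in this sense. Write
$$\Lambda=\ln Q,\qquad \beta=\sqrt{2\nu m\Lambda},\qquad s_\theta=\max_{k\ge1}\frac{\theta\beta\sqrt k-r}{k},$$
so that $s_1=s^*$.

**Lemma 4.** For large $Q$, we have $\beta+r\asymp w$ and $s^*\asymp Q\Lambda$. Any maximizer $k$ in $s^*$ satisfies $\beta\sqrt k\asymp ks^*\asymp w$. For $1\le\theta\le2$, we have $s^*\le s_\theta\le(1+O(\theta-1))s^*$.

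*Proof:* See Appendix D. ∎

*Codebook generation:* Fix $\theta\in(1,2)$. Fix an integer $d$ such that $d$ times the capacity of the first hop exceeds $D$. Put
$$T=\lceil(m+s_\theta)/\mu\rceil,\qquad \rho=\lceil w/\sqrt\Lambda\rceil,\qquad r'=r-b\rho,\qquad N=m^2 .$$
The number $r'$ may be negative.

A frame has $T$ energy slots followed by $d$ data slots. A super-symbol occupies frames $0,\dots,N$, and it is specified by offsets $V_1,\dots,V_N\in[0:\rho-1]$. In the relay's codebook, all offsets are independent and uniform. The transmitter uses an ordinary channel code for the first hop.

*Encoding:* We again use block Markov decode-and-forward.

**Transmitter:** It sends "1" in the energy slots and its codeword in the data slots.

**Relay:** Let $H_i$ be the harvest in the energy slots of frame $i$. These variables are i.i.d. and independent of the messages. The relay is silent in frame 0. It keeps a register, defined by $A_0=\min\{0,r'\}$ and
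$$\xi_i=\mathbf 1\{A_{i-1}+H_{i-1}\ge m\},\qquad A_i=\min\{A_{i-1}+H_{i-1}-m\xi_i,\ r'\}.$$
If $\xi_i=1$, it sends a pulse at offset $V_i$ of frame $i$. Otherwise it *drops* that pulse.

To see that this is feasible, we show by induction that the battery level $u$ at the start of frame $i$ is at least $\min\{A_{i-1}+H_{i-1},U\}$. This holds for $i=1$, and it implies $u-m\xi_i\ge A_i$. If the pulse is dropped, the next frame starts with at least $\min\{u+H_i,U\}$ units. If it is sent, let $h\le b\rho$ be the harvest that precedes it in the frame. The next frame then starts with at least
$$\min\{\min\{u-m,\ r-h\}+H_i,\ U\}$$
units. Both quantities are at least $\min\{A_i+H_i,U\}$, as required.

*Decoding:* The relay decodes the data slots. The register restarts in each super-symbol, so the receiver again faces a memoryless channel, whose input is $V^N$.

*Analysis of the probability of error:* It suffices to bound the mutual information of this channel from below. We first show that drops are rare.

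**Lemma 5.** With probability tending to one, $\sum_{l=j}^{i-1}(H_l-m)\ge-r'$ for all $0\le j<i\le\lceil w\rceil$.

*Proof:* See Appendix E. ∎

Except with probability at most $Ne^{-cm}$, all of $H_0,\dots,H_{N-1}$ are at least $m/2$. Since $A_i\ge\min\{0,r'\}$, every drop then sets the register to $r'$. We may therefore analyze the register that is reset to $r'$ at every drop.

After such a reset, another drop requires $\sum_{l=j}^{i-1}(H_l-m)<-r'$ on some subsequent interval. By Lemma 5, this happens within $\lceil w\rceil$ frames with probability at most $1/2$. So any $\lceil w\rceil$ consecutive frames contain at most two drops on average. It follows that the probabilities $\epsilon_i=\mathbb P(\xi_i=0)$ have average $O(1/w)$.

Let $\mathbf Y_i$ be the first $\rho$ outputs of frame $i$. Given $V_i$, its coordinates are independent. The coordinate at $V_i$ has law $(1-\epsilon_i)W_1+\epsilon_iW_0$, and the others have law $W_0$. Two independent copies of the input in these slots share a pulse with probability at most $1/\rho$. By Lemma 1,
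$$I(V_i;\mathbf Y_i)=g(1-\epsilon_i)-\mathrm{KL}(P_{\mathbf Y_i}\|W_0^\rho)\ge D-g'(1)\epsilon_i-\chi^2/\rho .$$
The $V_i$ are independent, so $I(V^N;\mathbf Y^N)\ge\sum_iI(V_i;\mathbf Y_i)$. Therefore
$$C\ge\frac{N}{N+1}\cdot\frac{D-O(\sqrt\Lambda/w)}{T+d}.$$
This gives $S\le s_\theta+O(Q\sqrt\Lambda)=s_\theta+o(s^*)$. Letting $\theta\downarrow1$ proves the upper bound in (8).

*Converse:* By Fano's inequality, it suffices to bound $\mathrm{KL}(P_Y\|W_0^n)/n$ for each fixed message, where $P_Y$ is the output law under that message. All probabilities below are conditional on the message.

We first show that every unpredictable relay symbol costs a fixed amount of information. Let $\pi_t=\mathbb P(X_{2,t}=1\mid X_2^{t-1})$. Predict $X_{2,t}$ by $\mathbf 1\{\pi_t>1/2\}$, and let $F$ count the wrong predictions. Then $\mathbb EF\le2\sum_t\mathbb E\,\pi_t(1-\pi_t)$.

There is no feedback, so $\mathbb P(X_{2,t}=1\mid Y_3^{t-1})=\mathbb E[\pi_t\mid Y_3^{t-1}]$. The chain rule, convexity and Lemma 1(b) give
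$$\mathrm{KL}(P_Y\|W_0^n)\le\sum_t\mathbb E\,g(\pi_t)\le D\,\mathbb EK-\Delta^2\,\mathbb EF, \tag{9}$$
where $K$ is the number of pulses.

Next, we show that a relay with few wrong predictions must waste energy. Realize the first hop as $Y_{2,t}=\mathbf 1\{\omega_t\le p_{x_{1,t}}\}$, with i.i.d. uniform $\omega_t$, and put $\bar E_t=B_t\mathbf 1\{\omega_t\le p_1\}$ for all $t\ge1$. The $\bar E_t$ are i.i.d. with mean $\mu$ and variance $\sigma^2$, and $\bar E_t\ge E_t$.

Fix $\theta<1$ close to 1, let $k$ attain $s^*$, and put
$$\lambda=\frac{\Delta^2m}{D},\qquad T_0=\Big\lfloor\frac{km-r+\theta\beta\sqrt k}{\mu}\Big\rfloor,\qquad \eta=\mathbb P\Big(\sum_{t=1}^{T_0}\bar E_t<km-r\Big).$$
We use the moderate deviation theorem for bounded i.i.d. variables [17, Thm. 3.7.1]: if $x\to\infty$ and $x=o(\sqrt{T_0})$, then
$$\ln\mathbb P\Big(\sum_{t\le T_0}(\bar E_t-\mu)<-x\sigma\sqrt{T_0}\Big)\sim-x^2/2.$$
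Here $\sigma^2T_0\sim\nu km$, so $x\sim\theta\sqrt{2\Lambda}$ and $\eta=Q^{-\theta^2+o(1)}$. Thus $\lambda\eta/w\to\infty$. By Lemma 4, for large $Q$,
$$km-r+\lambda\ \ge\ km-r+\lambda\eta\ \ge\ \mu T_0. \tag{10}$$

An *epoch* starts at each of the pulses numbered $1,k+1,2k+1,\dots$, and it ends when the next epoch starts. To a complete epoch from time $\tau$ to time $\tau'$, assign the cost
$$G=\sum_{\tau\le t<\tau'}\bar E_t+\lambda\cdot\#\{\text{wrong predictions in }(\tau,\tau']\}.$$
To the last, incomplete epoch, assign $G=km+\lambda$. Call an epoch *bad* if it is incomplete or contains a wrong prediction. By (3), $G\ge km-r$ always, and $G\ge km-r+\lambda$ for a bad epoch.

Condition on an epoch starting at time $\tau$, and on $X_2^\tau$. Iterating the predictor gives a deterministic continuation of $X_2^\tau$. Let $\hat T$ be the delay until the $k$th pulse of this continuation, with $\hat T=\infty$ if there is no such pulse by time $n$. An epoch that is not bad has length $\hat T$. The sum $\bar H=\sum_{t=\tau}^{\tau+T_0-1}\bar E_t$ is independent of the conditioning. There are two cases.

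- If $\hat T\le T_0$, then by (3) the event $\bar H<km-r$ makes the epoch bad. By (10), the conditional mean of $G$ is at least $\mu T_0$.
- If $\hat T>T_0$, then either the epoch is bad or $G\ge\bar H$. By (10), $G\ge\min\{\bar H,\mu T_0\}$.

In both cases, the conditional mean of $G$ is at least $G_0:=\mu T_0-\sigma\sqrt{T_0}$. By Lemma 4, $\sqrt{T_0}\asymp w/\sqrt\Lambda$, and so
$$G_0/k=m+s^*\big(1-O(1-\theta)-o(1)\big)\ \ge\ m .$$

At least $K/k$ epochs start. Summing their expected costs gives
$$\frac{G_0}{k}\,\mathbb EK\le\mu n+\lambda\,\mathbb EF+km+\lambda .$$
Multiply by $Dk/G_0$, and note that $Dk\lambda/G_0\le\Delta^2$. Together with (9), this gives $C\le\mu Dk/G_0$ as $n\to\infty$. Hence $S\ge G_0/k-m$, and letting $\theta\uparrow1$ proves (8).

For the first special case, $r=o(\beta)$ and $\Lambda\sim\frac12\ln m$, so $s^*\sim\beta\sim\sqrt{\nu m\ln m}$. For the second, the real maximizer $k=(2r/\beta)^2$ tends to infinity, so $s^*\sim\beta^2/(4r)$.

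Finally, (8) and Lemma 4 give $S\asymp Q\ln Q$ whenever $Q$ exceeds a constant $Q_0$. For $Q<Q_0$ and large $m$, Lemma 1(c) gives $S\asymp1$, as at the start of the proof of Theorem 1. ∎

## V. Comparison with the Known Rates

The table lists the excess energy per pulse as $m\to\infty$.

| Reserve $r$ | Theorem 1 | Theorem 2 |
|---|---|---|
| $0$, or $m^a$ with $0<a\le\frac12$ | $\Theta(\ln m\ln\ln m)$ | $\sim\sqrt{\nu m\ln m}$ |
| $m^a$ with $\frac12<a<1$ | $\Theta(\ln m\ln\ln m)$ | $\sim\frac{\nu(1-a)}2\,m^{1-a}\ln m$ |
| at least a fixed multiple of $m$ | $\Theta(1)$ | $\Theta(1)$ |

Consider the rate of [1, Thm. 1] at $U=m$. Only the full-battery state contributes to its second-hop term. Let $\pi_m$ be the stationary probability of this state, and let $\alpha$ be the pulse probability in it. Each pulse is followed by at least $m-1$ slots in lower states, so $\pi_m(1+(m-1)\alpha)\le1$. By Lemma 1, the rate is at most
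$$\pi_m\big(\alpha D-g(\alpha)\big)\le\frac{D-2\Delta^2\alpha}{m-1+1/\alpha}\le\frac{D}{m+c\sqrt m}$$
for large $m$. Theorem 1 reduces this excess from order at least $\sqrt m$ to the optimal order $\ln m\ln\ln m$.

The rate of [1, Thm. 3] is at most $\mu D/m-\min_xH(Y_2\mid X_1=x)$, which is negative for large $m$ if $0<p_0<p_1<1$. The numerical example in [1] has crossover probabilities $0.05$ and $0.1$ in the two hops. There $\mu D\approx1.670$ and $H(Y_2\mid X_1)\approx0.199$, so that rate is negative for every $m\ge9$. For the same hops and $U=m$, Theorem 2 gives
$$C=\frac{0.76\ln9}{m+(1+o(1))\sqrt{0.05\,m\ln m}}\qquad(m\to\infty).$$

## VI. Discussions and Conclusions

We determined how much energy a finite-battery relay must spend per pulse, beyond its nominal cost, when the energy loss is large and the second hop is noisy. With the smallest battery, a random harvest raises this excess from polylogarithmic order to order $\sqrt{m\ln m}$. This gives a capacity-level counterpart of the observation in [1] on first-hop noise. In both models, the excess stays bounded exactly when the reserve is at least a constant fraction of $m$. The following questions remain.

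**Constants:** Theorem 1 gives only the order of $S$. So does Theorem 2 when $r$ is of order $m$ or larger.

**Moderate energy loss:** The results are asymptotic, and our proofs give no useful numerical estimates for small $m$.

**Noiseless second hop:** In this case $D=\infty$, and neither theorem applies.

## Appendix A: Proof of Lemma 1

(a) The identity holds because the output law under an input with $K$ pulses has divergence $KD$ from $W_0^n$. Let $\ell_x$ be the likelihood ratio of the output under input $x$ with respect to $W_0^n$. Under $W_0^n$, the mean of $\ell_x\ell_{x'}$ has one factor $1+\chi^2$ for each common pulse of $x$ and $x'$. Now use Jensen's inequality in the form $\mathrm{KL}(P\|P_0)\le\ln\mathbb E_{P_0}(dP/dP_0)^2$.

(b) We have $g(0)=g'(0)=0$ and $g(1)=D$. With $y=1-q_1+\pi\Delta$, we have $g''(\pi)=\Delta^2/(y(1-y))\ge4\Delta^2$. By (1), $g''$ is bounded. The claims follow.

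(c) A relay can simulate a smaller battery, so $S$ is nonincreasing in $U$. The average pulse probability is at most $\mu/m$. A slot with pulse probability $\pi$ carries at most $\pi D-g(\pi)\le\pi D-2\Delta^2\pi^2$ nats. This bound is concave, and it is increasing on $[0,\mu/m]$ for large $m$. Hence $C\le\mu D/m-2\Delta^2\mu^2/m^2$, which gives the claim. ∎

## Appendix B: Proof of Lemma 2

*Construction.* A *cell* of level $j$ is a set $[u2^j+1:(u+1)2^j]\subset[1:n]$. To each cell $I$ of level $j\in[1:J]$, attach four independent *components*, each generated as follows.

Write positions within $I$ with $j$ binary digits, the most significant first. Prescribe the digits numbered $1,2,4,8,\dots$ by independent fair bits. Let $F\subset I$ be the set of positions that match, and let $f=(|I|/|F|)\mathbf 1_F$. The component is $\phi=\alpha(f-\mathbf 1_I)$, where $\alpha$ is independent and uniform on $[0,1]$. It satisfies
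$$\phi\ge-\mathbf 1_I,\qquad \phi(I)=0,\qquad |\phi(A)|\le2^j\ \text{ for every set }A. \tag{11}$$
Let $I'$ be a cell $t\ge1$ levels below $I$, and put $u=\lfloor\log_2t\rfloor+1$. Then $f(I')=2^u|I'|$ with probability $2^{-u}$. Hence
$$\mathbb P\big(f(I')\ge t|I'|\big)\ge\frac1{2t}. \tag{12}$$

Let $\Phi$ be the sum of all components, so that $\Phi\ge-4J$. Let $\omega(i)$ be the largest power of two dividing $i$, and let the $\gamma_i$ be i.i.d. uniform on $[0,1]$. For an integer $a\ge1$ to be chosen, put
$$G(i)=a\big(\omega(i)\gamma_i+4J+\Phi(i)\big)\ge0,\qquad P_i=\Theta+\lfloor G([1:i])\rfloor,$$
where $\Theta$ is independent and uniform on $[0:an-1]$. Since $\sum_i\omega(i)=n(J/2+1)$, we have $P_n\le6anJ-1$.

We expand
$$\mathbb E(1+z)^{|\{i:P_i=P'_i\}|}=1+\sum_{A\ne\emptyset}z^{|A|}p(A),\qquad p(A)=\mathbb P(P_i=P_i'\ \text{for all } i\in A).$$
Fix $A=\{i_0<\dots<i_q\}$. Its *gaps* are $\Gamma_l=[i_{l-1}+1:i_l]$, with lengths $k_l$ and levels $j_l=\lfloor\log_2k_l\rfloor$.

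*Step 1: the uniform variables.* The event defining $p(A)$ fixes the value of $\Theta$, given all other variables. It also forces $|G(\Gamma_l)-G'(\Gamma_l)|\le2$ for every $l$.

Each $\Gamma_l$ contains an index $i$ with $\omega(i)>k_l/2$. Choose one, and write $\omega_l$ for its value of $\omega$. Condition on the primed copy and on the $\gamma_i$ at the unchosen indices.

Integrating over the chosen variable of gap $l$ gives a factor of at most $4/(a\omega_l)$. This factor is zero unless $\Phi(\Gamma_l)$ lies in a fixed interval of length $6\omega_l$. That interval is covered by at most $8\omega_l/k_l$ intervals of length $k_l$. Therefore
$$p(A)\le\frac1{an}\prod_{l=1}^q\frac{32}{ak_l}\cdot\sup_{y}\mathbb P\big(\Phi(\Gamma_l)\in[y_l,y_l+k_l]\ \text{for all }l\big). \tag{13}$$

*Step 2: separating the gaps.* At each level, at most two cells are cut by the ends of $\Gamma_l$. By (11), the components of level at most $j_l$ contribute at most $16k_l$ to $\Phi(\Gamma_l)$ in absolute value. Let $\Phi_l^+$ be the contribution of the higher levels. The event in (13) confines $\Phi_l^+$ to a fixed interval of length $33k_l$.

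Rank the gaps by decreasing level, breaking ties from left to right. Form their Cartesian tree: the root is the highest-ranked gap, and its two subtrees are built recursively from the gaps on its left and on its right. Let $h_l\ge0$ be the level of the parent of gap $l$ minus $j_l$. For the root, put $h_l=J-j_l$.

Choose a cell $I_l\subset\Gamma_l$ of level $\max\{j_l-1,0\}$, so that $|I_l|\ge k_l/4$. Let $\mathcal O_l$ consist of the components of the cells that contain $I_l$ and have level $j$ with $j_l<j<j_l+h_l$.

We claim that no member of $\mathcal O_l$ affects $\Phi^+_{l'}$ for a higher-ranked gap $l'$. The subtree of $l$ is a block of consecutive gaps in which $l$ ranks highest. The gaps adjacent to this block, at most two, are ancestors of $l$. Their levels are thus at least $j_l+h_l>j$. A cell of level $j$ that meets $\Gamma_l$ is too short to reach beyond them, and its level is too low to be counted in their $\Phi^+$. This proves the claim.

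*Step 3: one gap.* Fix all components outside $\mathcal O_l$. Then $\Phi_l^+$ equals a constant plus $k_l\sum_{\phi\in\mathcal O_l}\alpha_\phi b_\phi$, where $b_\phi$ depends only on the set $F$ of $\phi$ and satisfies $b_\phi\ge f_\phi(I_l)/k_l-1$. Let $b^*$ be the largest of $0$ and the $b_\phi$.

For each $t\in[8:h_l-1]$, the four components $t$ levels above $I_l$ belong to $\mathcal O_l$. By (12), each has $b_\phi\ge t/4-1\ge t/8$ with probability at least $1/(2t)$. So, for $x\ge1$ and $h_l\ge1$,
$$\mathbb P(b^*<x)\le\prod_{t=\lceil8x\rceil}^{h_l-1}\Big(1-\frac1{2t}\Big)^4\le\Big(\frac{9x}{h_l}\Big)^2 .$$
Given the sets $F$, the probability that $\Phi_l^+$ lies in its interval is at most $\min\{1,33/b^*\}$. The mean of this quantity is at most
$$33\int_0^\infty\min\{x^{-2},\,81h_l^{-2}\}\,dx=\frac{594}{h_l}.$$
For every $h_l\ge0$, the probability is therefore at most $600/(1+h_l)$.

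By Step 2, we can apply this bound to the gaps one at a time, starting with the lowest-ranked. With $c_2=32\cdot600$, (13) becomes
$$p(A)\le\frac1{an}\prod_{l=1}^q\frac{c_2}{a\,k_l(1+h_l)} .$$

*Step 4: summation.* There are at most $n$ choices of $i_0$. For a given level $j_l$, the sum of $1/k_l$ is at most 1. The levels are determined by the shape of the tree, for which there are at most $4^q$ choices, together with $(h_l)\in[0:J]^q$. Hence
$$\sum_{|A|=q+1}p(A)\le\frac1a\Big(\frac{4c_2(1+\ln(J+1))}{a}\Big)^q .$$
Take $a=\lceil8c_2z(1+\ln(J+1))\rceil$. Then $\sum_{A\neq\emptyset}z^{|A|}p(A)\le2z/a\le1$. Since $a=O(\ln J)$, the lemma follows. ∎

## Appendix C: Proof of Lemma 3

We use the parameters (5) and put $\delta=\epsilon\ln J=4s/J$. For fixed $\epsilon$ and large $M$, we have $\delta\ge1$ and $s\ge1$. Let $t_0<\dots<t_{n_0}$ be a tight run, and put $o_i=t_i-im$.

*Step 1: a nearly periodic stretch.* For $j\in[0:J]$, let
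$$v_j=\min\Big\{\frac{o_{i'}-o_i}{i'-i}:\ i'-i\ge\rho2^j\Big\}.$$
By (4) and tightness, $-1\le v_0\le\dots\le v_J\le s$. We claim that some $j\in(J/2,J]$ satisfies
$$v_{j-h}\ge v_j-\delta h\quad\text{for all }h\in[1:J/2]. \tag{14}$$
Otherwise, we could descend from $J$ to a level at most $J/2$ by steps that violate (14). The total decrease would exceed $\delta J/2=2s\ge s+1$, which is impossible.

Fix such a $j$. Let $v_j$ be attained on $[i_0:i_0+n_1]$, where $n_1\ge\rho2^j$. Put $y_i=o_{i_0+i}-o_{i_0}-v_ji$, so that $y_0=y_{n_1}=0$.

Let $\mathcal K$ be the set of lags $k$ with $\rho2^{j-h}\le k<\rho2^{j-h+1}$ for some integer $h\in[\sqrt J,J/2]$. For such a lag, put $\ell_k=\delta hk$. Then $r\le k\le2^{1-\sqrt J}n_1$, and for large $M$,
$$\Omega:=\sum_{k\in\mathcal K}\frac1{\ell_k}\ge\sum_{\sqrt J\le h\le J/2}\frac1{2\delta h}\ge\frac1{5\epsilon}. \tag{15}$$

By (14), $y_{i+k}-y_i\ge-\ell_k$ for every $i$. By (4), $y_u\ge-r-su$ and $y_{n_1-u}\le r+su$. Therefore
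$$\sum_{i=0}^{n_1-k}(y_{i+k}-y_i)=\sum_{u=0}^{k-1}(y_{n_1-u}-y_u)\le4sk^2=\delta Jk^2\le\ell_kn_1 .$$
Combining this with the lower bound on each term gives $\sum_i|y_{i+k}-y_i|\le3\ell_kn_1$. With $v=\lfloor v_j\rfloor$, we obtain
$$\sum_{i=i_0}^{i_0+n_1-k}\big|t_{i+k}-t_i-k(m+v)\big|\le4\ell_kn_1\qquad(k\in\mathcal K). \tag{16}$$

*Step 2: the statistic.* There are at most $J(s+2)$ possible pairs $(j,v)$, and $\mathcal K$, $\ell_k$ and $\Omega$ depend only on $j$. Put $Z_t=(Y_{3,t}-1+q_1)/\Delta$. Then $\mathbb EZ_t=x_{2,t}$, and $Z_t$ has variance $\chi^{-2}$ under $W_0$. For each pair, define
$$\kappa(\tau)=\max_{k\in\mathcal K}\frac{e^{-|\tau-k(m+v)|/\ell_k}}{\ell_k},\qquad \Psi=\sum_{1\le\tau_0<\dots<\tau_q\le N}\ \prod_{l=1}^q\kappa(\tau_l-\tau_{l-1})\prod_{l=0}^qZ_{\tau_l}.$$
The integer $q=O(J)$ is chosen in Step 4. Let $\mathcal A$ be the event that, for at least one pair,
$$|\Psi|\ge\psi:=\tfrac\rho2\,(e^{-8}\Omega)^q .$$

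*Step 3: the mean under a tight run.* Take the pair found in Step 1. Every term of $\Psi$ has nonnegative mean, so we may keep only chains of pulses inside the stretch.

Choose a starting index uniformly among the first $n_2=\lfloor n_1/2\rfloor+1$ indices of the stretch. Then take $q$ independent lags, each with law $1/(\Omega\ell_k)$ on $\mathcal K$. The chain stays in the stretch, because $q2^{1-\sqrt J}\le1/2$.

Given the lags, each step starts at an index that is uniform over $n_2$ values. By (16), the quantity $|t_{i+k}-t_i-k(m+v)|/\ell_k$ has mean at most 8 at each step. Jensen's inequality gives
$$\mathbb E\Psi\ge n_2\Omega^qe^{-8q}\ge2\psi .$$

*Step 4: the two probabilities.* Under any fixed input, $\Psi$ is a multilinear polynomial of degree at most $q+1$ in the independent standardized outputs $\zeta_t$. By (1), there is a constant $\Gamma\ge16$ with $3\,\mathbb E\zeta_t^4\le\Gamma$ for both input symbols. Every multilinear polynomial $f$ of degree at most $u$ in these variables satisfies
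$$\mathbb Ef^4\le\Gamma^u(\mathbb Ef^2)^2 .$$
This is a form of Bonami's lemma [18, Ch. 9]. To check it, write $f=f_0+\zeta f_1$, where $f_0$ and $f_1$ do not involve $\zeta$. Then
$$\mathbb Ef^4\le\mathbb Ef_0^4+8\,\mathbb Ef_0^2f_1^2+3\,\mathbb E\zeta^4\,\mathbb Ef_1^4 .$$
The Cauchy–Schwarz inequality and induction on the number of variables give the bound.

Take $q=\lfloor\ln M/(5\ln\Gamma)\rfloor$. Under a tight run, $\mathbb E\Psi^2\ge4\psi^2$ by Step 3. The Paley–Zygmund inequality then gives, for large $M$,
$$\mathbb P(\mathcal A)\ge\mathbb P\big(\Psi^2\ge\tfrac14\mathbb E\Psi^2\big)\ge\tfrac9{16}\Gamma^{-q-1}\ge M^{-1/4}.$$

Under $W_0^N$, the terms of $\Psi$ are orthogonal, and $\sum_\tau\kappa(\tau)^2\le\sum_k(1+\ell_k)\ell_k^{-2}\le2\Omega$. By Chebyshev's inequality and (15),
$$W_0^N(\mathcal A)\le J(s+2)\,\frac{4N}{\rho^2\chi^2}\Big(\frac{10e^{16}\epsilon}{\chi^2}\Big)^q .$$
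Choose $\epsilon$ so that the quantity raised to the power $q$ equals $\Gamma^{-15}$. That power is then $O(M^{-3})$, while $N/\rho^2\le4M^{5/4}$. Hence $W_0^N(\mathcal A)\le1/M$ for large $M$. ∎

## Appendix D: Proof of Lemma 4

We always have $\beta=O(\sqrt{m\ln m})$. If $r\le\sqrt{m\ln m}$, then $\Lambda\asymp\ln m$. These two facts give $\beta+r\asymp w$.

For $\theta\in[1,2]$, maximizing over real $k\ge1$ gives $s_\theta\le\min\{2\beta,\beta^2/r\}$. The choice $k=\max\{1,\lceil(2r/\beta)^2\rceil\}$ gives $s_1\ge\beta^2/(2\beta+4r)$. Hence $s_\theta\asymp\beta^2/w\asymp Q\Lambda$.

A maximizer $k$ satisfies $0<s^*\le\beta/\sqrt k$. It follows that $\max\{\beta,r\}\le\beta\sqrt k\le\beta^2/s^*$. So $\beta\sqrt k\asymp w$, and $ks^*\asymp k\beta^2/w\asymp w$.

Finally, $s_\theta$ is nondecreasing and convex in $\theta$. Thus $0\le s_\theta-s_1\le(\theta-1)s_2$. ∎

## Appendix E: Proof of Lemma 5

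Write $s=s_\theta$ and $\Xi_i=\sum_{l<i}(\mu T-H_l)$. Since $\mu T\ge m+s$, a violation implies
$$\Xi_i-\Xi_j>r'+(i-j)s\quad\text{for some }j<i.$$
We discretize with the step $\ell=\lceil w^2/(m\Lambda^2)\rceil$. The interval $[0,\lceil w\rceil]$ is covered by $O(Q\Lambda^2)$ grid cells.

Suppose first that $\ell>1$. Then $\ell\le2w^2/(m\Lambda^2)$, so $\ell s=O(w/\Lambda)$. By Hoeffding's maximal inequality, $\Xi$ moves by more than $w\Lambda^{-1/4}$ within a given cell with probability at most $2e^{-c\Lambda^{3/2}}$. With probability tending to one, this happens in no cell. We may then round $j$ down and $i$ up to the grid, at a cost of $o(w)$. If $\ell=1$, no rounding is needed.

We also have $r-r'=o(w)$, and $r+ks\ge\max\{r,\beta\}\ge cw$ for every $k\ge1$. It therefore suffices to exclude a pair of grid points at distance $k=u\ell$, $u\ge1$, across which $\Xi$ increases by more than $(1-o(1))(r+ks)$.

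Such an increment is a sum of $kT$ bounded, centered, independent terms, with total variance $(1+o(1))\nu km$. Moreover, $r+ks=o(km)$ uniformly in $k$. By Bernstein's inequality, the probability for one pair is at most
$$\exp\Big(-(1-o(1))\frac{(r+ks)^2}{2\nu km}\Big).$$
By the definition of $s_\theta$, we have $r+ks\ge\theta\beta\sqrt k$, so the fraction is at least $\theta^2\Lambda$. It is also at least $ks^2/(2\nu m)\ge cu$, because $s\asymp m\Lambda/w$.

The sum over $u$ is thus at most $Q^{-\theta^2+o(1)}$. Summing over the $O(Q\Lambda^2)$ starting points gives $Q^{1-\theta^2+o(1)}$, which tends to zero because $\theta>1$. ∎
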